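\documentclass[aps,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{physics}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Optimal Bell--Coherence Fidelity Estimation via Statistical Angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bell--coherence fidelity estimation (BCFE) measures the infidelity $\epsilon$ of a qubit with Clifford gates and Pauli measurements.
Takahashi and Fujii proved that it reaches relative error $r$ with failure probability $\delta$ from $O(r^{-2}\epsilon^{-1}\log(1/\delta))$ copies, and that this is optimal.
Here, we give a shorter proof for the same estimator, valid for their shot counts and for smaller ones.
The protocol measures a vector of length $\sqrt{\epsilon(1-\epsilon)}$, and the error in this vector has a bound that does not depend on the state.
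The sample complexity then follows from the triangle inequality.
Both the error bound and optimality come from one application of the binomial theorem, and neither uses an outside concentration or entropy inequality.
An appendix treats multi-qubit targets and removes the need for a median over blocks.
\end{abstract}

\maketitle

\section{Introduction}

A fault-tolerant quantum computer has to test its non-Clifford resource states with the operations it can already trust, which are usually Clifford gates and Pauli measurements.
The task is to determine a small infidelity $\epsilon$ to relative error $r$ with failure probability at most $\delta$.
For a generic qubit target, single-copy schemes such as direct fidelity estimation \cite{FL} need of order $1/\epsilon^2$ copies \cite{Lee}.

Ref.\,\cite{Lee} lowered the cost to $O(1/\epsilon)$ for magic states that admit a suitable Clifford twirl, by a Bell measurement on two copies.
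Ref.\,\cite{Daguerre} replaced the twirl by single-copy Pauli measurements and bounded the fidelity with any pure qubit target.
Takahashi and Fujii \cite{TF} built an estimator from these measurements, called Bell--coherence fidelity estimation (BCFE).
Their main result, Theorem II.1 of Ref.\,\cite{TF}, is the finite-sample bound $O(r^{-2}\epsilon^{-1}\log(1/\delta))$.

Their proof, the only one we know of, obtains the $1/\epsilon$ scaling twice, by different mechanisms.
The Bell part has small variance and is handled by Bernstein's inequality.
The coherence part is the square of a small number and is handled by Hoeffding's inequality.
Each part has its own tolerance, tuned to $\epsilon$, and its own error analysis.
The matching lower bound uses quantum relative entropy, data processing, and the Bretagnolle--Huber inequality.

In this work, we show that the two parts need not be distinguished once the square root of the Bell frequency is taken.
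They become coordinates of one vector, and the protocol estimates its length.
A single tail bound, proved below in a few lines, covers all four measurement settings and involves neither $\epsilon$ nor $r$.
The identity behind that bound also proves optimality.
From Ref.\,\cite{TF} we keep the estimator, the determinant identity on which it rests, and the final inversion of a quadratic.
We assume none of its results.

The tools are classical.
The overlap of distributions that we use is due to Bhattacharyya \cite{Bhattacharyya}, and the associated angle is Wootters' statistical distance \cite{Wootters}.
Its use in upper and lower bounds on error probabilities goes back to Chernoff and Le Cam \cite{Chernoff,LeCam}, and tail bounds for the square root of a frequency go back to Okamoto \cite{Okamoto}.
The coordinate $\sqrt{\det\rho}$ is familiar from the Bures geometry of a qubit \cite{Hubner}.
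At the level of Fisher information, two-copy measurements with a singlet outcome are known to be uniformly accurate in that geometry \cite{ZH}.
Our contribution is to apply these ideas to BCFE.

Sec.\,\ref{sec:theory} proves the sample complexity theorem and its optimality.
Sec.\,\ref{sec:interval} reads off a confidence interval, and Sec.\,\ref{sec:conclusion} concludes.
Appendix \ref{app:multi}, on which the main text does not depend, proves the multi-qubit extension.

\section{Theory of BCFE in terms of statistical angles}\label{sec:theory}

\subsection{An overview of the argument}

Let $\ket{\psi}$ be the target qubit state, $\ket*{\psi^\perp}$ a state orthogonal to it, and $\rho$ the prepared state.
Put $\epsilon:=1-\bra{\psi}\rho\ket{\psi}$ and $c:=\bra{\psi}\rho\ket*{\psi^\perp}$.
The singlet $(\ket{01}-\ket{10})/\sqrt2$ is an eigenvector of $\rho\otimes\rho$ with eigenvalue $\det\rho$.
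A Bell measurement on two copies therefore returns it with probability $b:=\det\rho=\epsilon(1-\epsilon)-|c|^2$.
We read this relation as a formula for a Euclidean length,
\begin{equation}\label{eq:length}
    s:=\epsilon(1-\epsilon)=\|x\|^2,
    \qquad
    x:=(\sqrt b,\,c)\in\mathbb R\times\mathbb C .
\end{equation}
We will see that $N$ shots locate $x$ to within $O(1/\sqrt N)$ for every $\rho$.
Since $\|x\|$ is about $\sqrt\epsilon$, its relative error is $O(1/\sqrt{N\epsilon})$, which is the desired scaling.

\subsection{Estimator and sample complexity}

\paragraph*{The estimator.}
Let $\widehat b$ be the singlet frequency in $N_B$ Bell measurements.
For $P=X,Y,Z$, let $\widehat v_P$ be the mean of $N_P\geq2$ measurements of $P$, and put $v_P:=\tr(P\rho)$.
All shots use independent copies, $2N_B+3N_P$ in total.
With $\gamma_P:=\bra{\psi}P\ket*{\psi^\perp}$ we have $c=\frac12\gamma\cdot v$, and we set $\widehat c:=\frac12\gamma\cdot\widehat v$.
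The estimator in Eqs.\,(14), (20) and (22) of Ref.\,\cite{TF} is
\begin{equation}\label{eq:estimator}
    \widehat s:=\widehat b+|\widehat c|^2-\kappa,
    \qquad
    \kappa:=\frac{\sum_P|\gamma_P|^2(1-\widehat v_P^{\,2})}{4(N_P-1)},
    \qquad
    \widehat\epsilon:=\frac{1-\sqrt{1-4\widetilde s}}{2},
\end{equation}
where $\widetilde s$ is the point of $[0,1/4]$ nearest to $\widehat s$.
Thus $\widehat s=\|\widehat x\|^2-\kappa$ with $\widehat x:=(\sqrt{\widehat b},\,\widehat c)$.

For $w\in\mathbb R^3$, the number $\gamma\cdot w$ is a matrix element of $w_XX+w_YY+w_ZZ$, whose eigenvalues are $\pm\|w\|$.
Hence $|\gamma\cdot w|\leq\|w\|$, and in particular $|\gamma_P|\leq1$.
It follows that
\begin{equation}\label{eq:gamma}
    |\widehat c-c|\leq\tfrac12\|\widehat v-v\|,
    \qquad
    0\leq\kappa\leq\frac{3}{2N_P}.
\end{equation}

\paragraph*{The angle of a coin.}
We say that a coin has angle $\theta\in[0,\pi/2]$ if it shows $1$ with probability $\sin^2\theta$.
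Let $\mathbb P_\theta$ be the law of $N$ independent tosses $z\in\{0,1\}^N$.
By the binomial theorem,
\begin{equation}\label{eq:overlap}
    \sum_z\sqrt{\mathbb P_\theta(z)\,\mathbb P_\phi(z)}
    =(\sin\theta\sin\phi+\cos\theta\cos\phi)^N
    =\cos^N(\theta-\phi).
\end{equation}
If $z$ contains $k$ ones, its empirical angle $\widehat\theta\in[0,\pi/2]$ is defined by $\sin^2\widehat\theta=k/N$.

\begin{lem}\label{lem:angle}
For every $\theta$ and every $t>0$, we have $\mathbb P_\theta\bigl[\,|\widehat\theta-\theta|\geq t\,\bigr]\leq2e^{-Nt^2/2}$.
\end{lem}
\begin{proof}
By exchanging $0$ and $1$, it suffices to bound the upper tail by $e^{-Nt^2/2}$.
We may assume $\theta+t\leq\pi/2$, since that tail is otherwise empty.
The likelihood $p^k(1-p)^{N-k}$ increases with $p$ on $[0,k/N]$, so every $z$ with $\widehat\theta\geq\theta+t$ satisfies $\mathbb P_\theta(z)\leq\mathbb P_{\theta+t}(z)$.
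Therefore
\begin{equation*}
    \mathbb P_\theta\bigl[\,\widehat\theta\geq\theta+t\,\bigr]
    \leq\sum_z\sqrt{\mathbb P_\theta(z)\,\mathbb P_{\theta+t}(z)}
    =\cos^Nt\leq e^{-Nt^2/2},
\end{equation*}
where the last step follows from $(\log\cos t)'=-\tan t\leq-t$.
\end{proof}

\paragraph*{From angles to the infidelity.}
Each of the four measurement settings is a coin, so the lemma applies to all of them.

\begin{thm}[Sample complexity of BCFE]\label{thm:main}
Let $0<r\leq1$ and $0<\delta<1/8$.
Let $\ket{\psi}$ be any qubit target, and let $\rho$ have infidelity $0<\epsilon\leq1/4$.
If
\begin{equation}\label{eq:eta}
    \eta^2:=\frac{2}{N_B}\log\frac4\delta+\frac{6}{N_P}\log\frac{12}{\delta}
\end{equation}
is at most $r^2\epsilon/80$, then $|\widehat\epsilon-\epsilon|\leq r\epsilon$ with probability at least $1-\delta$.
In particular, $N_B=N_P=\lceil640\,r^{-2}\epsilon^{-1}\log(12/\delta)\rceil$ suffices, for a total of $O(r^{-2}\epsilon^{-1}\log(1/\delta))$ copies.
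\end{thm}
\begin{proof}
Let $\theta_B$ be the angle of the singlet outcome and $\theta_P$ the angle of the outcome $P=-1$.
Apply Lemma \ref{lem:angle} with failure probability $\delta/2$ to $\theta_B$ and $\delta/6$ to each $\theta_P$.
With probability at least $1-\delta$, the four squared angle errors sum to at most $\eta^2$.
The functions $\sqrt b=\sin\theta_B$ and $\frac12v_P=\frac12\cos2\theta_P$ are $1$-Lipschitz, so on this event Eq.\,\eqref{eq:gamma} gives
\begin{equation}\label{eq:vector}
    \|\widehat x-x\|\leq\eta .
\end{equation}
We have $\|x\|\leq\sqrt\epsilon$ and $\kappa\leq3/(2N_P)\leq\eta^2/4$.
As $s\in[0,1/4]$, the triangle inequality yields
\begin{equation*}
    |\widetilde s-s|\leq|\widehat s-s|
    \leq\bigl|\,\|\widehat x\|^2-\|x\|^2\bigr|+\kappa
    \leq2\eta\sqrt\epsilon+\tfrac54\eta^2 .
\end{equation*}
Finally, $\widetilde s=\widehat\epsilon(1-\widehat\epsilon)$, so $\widetilde s-s=(\widehat\epsilon-\epsilon)(1-\widehat\epsilon-\epsilon)$.
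The second factor is at least $1/4$ because $\widehat\epsilon\leq1/2$.
Hence
\begin{equation*}
    |\widehat\epsilon-\epsilon|
    \leq8\eta\sqrt\epsilon+5\eta^2
    \leq\Bigl(\frac{8}{\sqrt{80}}+\frac{5}{80}\Bigr)r\epsilon
    <r\epsilon . \qedhere
\end{equation*}
\end{proof}

Ref.\,\cite{TF} takes $N_B\geq192\,r^{-2}\epsilon^{-1}\log(4/\delta)$ and $N_P\geq3072\,r^{-2}\epsilon^{-1}\log(12/\delta)$.
These counts satisfy our hypothesis, since $1/96+1/512<1/80$.
Theorem \ref{thm:main} thus recovers their theorem together with its explicit constants.
The equal allocation in its statement uses roughly a third as many copies.

\subsection{Optimality in $r$, $\epsilon$ and $\delta$}

The overlap \eqref{eq:overlap} also limits how well two coins can be told apart.
We apply it to the commuting family of states used in Refs.\,\cite{Lee,TF}.

\begin{thm}[Lower bound]\label{thm:lower}
Let $\ket{\psi}$ be a target on any number of qubits, and let $0<r\leq1/8$, $0<\delta<1/8$ and $0<\epsilon\leq1/4$.
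Suppose that a protocol, possibly measuring its $N$ copies collectively, attains relative error $r$ with probability at least $1-\delta$ for every state with infidelity in $[(1-2r)\epsilon,\epsilon]$.
Then
\begin{equation*}
    N\geq\frac{1}{15r^2\epsilon}\log\frac1\delta .
\end{equation*}
\end{thm}
\begin{proof}
Fix a state $\ket*{\psi^\perp}$ orthogonal to $\ket{\psi}$.
Prepare each copy as $\ket*{\psi^\perp}$ or $\ket{\psi}$ according to whether a fresh coin toss shows $1$ or $0$.
We compare the angles $\theta$ and $\phi$ that give infidelities $\sin^2\theta=\epsilon$ and $\sin^2\phi=(1-2r)\epsilon$.
Let $f(z)$ be the probability that the output is at least $(1-r)\epsilon$, given the tosses $z$.
Since $(1+r)(1-2r)<1-r$, the hypothesis implies $\sum_zf\,\mathbb P_\phi\leq\delta$ and $\sum_z(1-f)\,\mathbb P_\theta\leq\delta$.
By Eq.\,\eqref{eq:overlap} and the Cauchy--Schwarz inequality,
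\begin{equation*}
    \cos^N(\theta-\phi)
    =\sum_zf\sqrt{\mathbb P_\theta\mathbb P_\phi}
    +\sum_z(1-f)\sqrt{\mathbb P_\theta\mathbb P_\phi}
    \leq2\sqrt\delta .
\end{equation*}
On the other hand, $\sin(\theta-\phi)\sin(\theta+\phi)=\sin^2\theta-\sin^2\phi=2r\epsilon$, and $\sin(\theta+\phi)\geq\sqrt\epsilon$ because $\theta+\phi\leq\pi/3$.
Thus $\cos^2(\theta-\phi)\geq1-4r^2\epsilon\geq e^{-5r^2\epsilon}$, where we used $4r^2\epsilon\leq1/5$.
Combining the two bounds and using $\delta<1/8$, we obtain $5Nr^2\epsilon\geq\log\frac1{4\delta}\geq\frac13\log\frac1\delta$.
\end{proof}

\section{Application: a confidence interval from the observed data}\label{sec:interval}

The shot counts in Theorem \ref{thm:main} depend on the unknown $\epsilon$.
Equation \eqref{eq:vector}, however, holds for all shot counts and all qubit states, with $\eta$ given by Eq.\,\eqref{eq:eta}.
With probability at least $1-\delta$, therefore,
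\begin{equation}
    \Bigl|\sqrt{\epsilon(1-\epsilon)}-\sqrt{\widehat b+|\widehat c|^2}\,\Bigr|\leq\eta .
\end{equation}
Under the sole assumption $\epsilon\leq1/2$, the map $\epsilon\mapsto\sqrt{\epsilon(1-\epsilon)}$ is increasing, so this is a finite-sample confidence interval for $\epsilon$.
It requires no variance estimate and can be used even when no singlet is observed.

\section{Conclusion and discussion}\label{sec:conclusion}

We have rederived the optimal sample complexity of BCFE by viewing the protocol as a measurement of the length of $(\sqrt{\det\rho},c)$.
The upper and lower bounds match because both express the fact that $N$ tosses resolve the angle of a coin to order $\sqrt{\log(1/\delta)/N}$.
Like Ref.\,\cite{TF}, the theorems assume independent, identically prepared copies and ideal measurements.
The questions raised there about correlated sources and the best dependence on the number of qubits are not settled by our argument.

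\appendix

\section{Multi-qubit targets}\label{app:multi}

For many qubits, the dependence on the dimension comes from cancellations among Pauli strings, which the triangle inequality would discard.
Ref.\,\cite{TF} retains them through an exact variance formula, Chebyshev's inequality, and a median over independent blocks.
We show that one block suffices, by bounding one exponential moment.
The averaging step below is Hoeffding's \cite{Hoeffding}, and the Gaussian comparison is borrowed from proofs of the Hanson--Wright inequality \cite{RV,Ziemann}.
The only result we quote is Hoeffding's lemma \cite{Hoeffding}: if $X\in[-1,1]$, then $\E\,e^{t(X-\E X)}\leq e^{t^2/2}$ for all real $t$.

\paragraph*{The estimator.}
Let $D=2^m$ and $\tau:=\ket{\psi}\!\bra{\psi}$.
For each of the $D^2-1$ nonidentity Pauli strings $R$, put $p_R:=\tr(R\tau)$ and $g_R:=\tr(R\rho)-p_R$.
The swap of two qubits equals $-1$ on the singlet and $+1$ on the other Bell states.
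Qubitwise Bell measurements on two copies thus show an odd number of singlets with probability $b:=(1-\tr\rho^2)/2$.
Since $D^{-1}\sum_Rg_R^2=\tr[(\rho-\tau)^2]=2\epsilon-2b$,
\begin{equation}\label{eq:multi}
    \epsilon=b+\frac1{2D}\sum_Rg_R^2 .
\end{equation}
Let $\widehat b$ be the frequency of the odd outcome in $N_B$ trials, and let $X_{R,1},\dots,X_{R,N_P}\in\{\pm1\}$ be outcomes of $R$ on fresh copies.
The block estimator of Ref.\,\cite{TF} is
\begin{equation*}
    Y:=\widehat b+\frac1{2D}\sum_RU_R,
    \qquad
    U_R:=\frac{1}{N_P(N_P-1)}\sum_{i\neq j}(X_{R,i}-p_R)(X_{R,j}-p_R).
\end{equation*}

\begin{thm}[Multi-qubit sample complexity]\label{thm:multi}
Let $0<r\leq1$, $0<\delta<1$ and $0<\epsilon\leq1$.
Put $\ell:=\log(2/\delta)$, $n:=\lfloor N_P/2\rfloor$ and $M:=\min\{N_B,Dn\}$.
If $M\geq8\ell/(r^2\epsilon)$ and $n\geq\sqrt{2\ell}/(r\epsilon)$, then $|Y-\epsilon|\leq r\epsilon$ with probability at least $1-\delta$.
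These conditions can be met with
\begin{equation*}
    2N_B+(D^2-1)N_P=O\Bigl(\frac{D\ell}{r^2\epsilon}+\frac{D^2\sqrt\ell}{r\epsilon}\Bigr)
\end{equation*}
copies.
\end{thm}
\begin{proof}
Fix $R$, and let $A$ and $A'$ be the means of $X_{R,i}-p_R$ over two disjoint sets of $n$ shots.
The average of $AA'$ over all choices of the two sets is $U_R$, so convexity gives $\E\,e^{\mu U_R}\leq\E\,e^{\mu AA'}$ for every real $\mu$.

Let $G$ and $G'$ be independent Gaussians with mean $g_R$ and variance $1/n$.
Hoeffding's lemma gives $\E\,e^{tA}\leq\E\,e^{tG}$ for all real $t$, and likewise for $A'$.
Replacing first $A$ and then $A'$, each time conditioning on the other factor, we find for $|\mu|\leq n/2$ that
\begin{equation*}
    \E\,e^{\mu U_R}\leq\E\,e^{\mu GG'}
    =\frac{1}{\sqrt{1-\mu^2/n^2}}\exp\Bigl(\frac{\mu g_R^2}{1-\mu/n}\Bigr)
    \leq\exp\Bigl(\mu g_R^2+\frac{2\mu^2g_R^2}{n}+\frac{\mu^2}{n^2}\Bigr).
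\end{equation*}
The equality is a Gaussian integral, which factorizes because $4GG'=(G+G')^2-(G-G')^2$ and the two squares are independent.

Now let $|\lambda|\leq M$ and $\mu=\lambda/(2D)$.
With $u:=\lambda/N_B\in[-1,1]$, the Bell frequency satisfies $\E\,e^{\lambda(\widehat b-b)}\leq e^{N_Bb(e^u-1-u)}\leq e^{\lambda^2b/N_B}$.
Multiplying the bounds for all the independent settings and using Eq.\,\eqref{eq:multi}, we obtain
\begin{equation*}
    \E\,e^{\lambda(Y-\epsilon)}\leq e^{\lambda^2V},
    \qquad
    V:=\frac\epsilon M+\frac1{4n^2}\leq\frac{r^2\epsilon^2}{4\ell}.
\end{equation*}
The values $\lambda=\pm r\epsilon/(2V)$ are admissible because $V\geq\epsilon/M$.
Markov's inequality then bounds each tail by $e^{-r^2\epsilon^2/(4V)}\leq e^{-\ell}=\delta/2$.
The smallest allowed $N_B$ and $N_P$ give the stated number of copies.
\end{proof}

Theorem B.1 of Ref.\,\cite{TF} has $\log(1/\delta)$ in both terms, so Theorem \ref{thm:multi} slightly improves its copy count.
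The guarantee for their median estimator follows as well.
Take blocks that fail with probability at most $1/4=\sin^2(\pi/6)$.
The median of an odd number $L$ of independent blocks fails only if the fraction of failed blocks reaches $1/2=\sin^2(\pi/4)$.
By Lemma \ref{lem:angle}, this has probability at most $2e^{-L\pi^2/288}$, so $L=O(\log(1/\delta))$ suffices for $\delta<1/8$.
Clipping the result to $[0,1]$ can only reduce the error.

\end{document}
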